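# A direct proof of strong convergence of Halpern-type iterations for accretive operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Wang, Cho and Qin on the strong convergence of a Halpern-type algorithm, with summable errors and resolvent parameters tending to infinity, to a zero point of an accretive operator. As in their theorem, the operator has a zero and satisfies a range condition, and the space is reflexive, has a uniformly Gâteaux differentiable norm, and has the fixed point property for nonexpansive mappings on weakly compact convex sets. The limit is found by minimizing one convex function built from the iterates. Reich's theorem on the convergence of resolvents is not used; it follows from the same argument. An application to convex minimization in Hilbert spaces is included.

**Key Words:** Accretive operator; Asymptotic center; Halpern iteration; Resolvent; Zero point.

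**Mathematics Subject Classification:** Primary 47H06, 47H09; Secondary 47J25.

## 1 Introduction-Preliminaries

Throughout, $E$ is a real Banach space with dual $E^*$ and unit sphere $U$, and $C\subset E$ is nonempty, closed and convex. The normalized duality mapping is
$$J(x)=\{f\in E^*:\langle x,f\rangle=\|x\|^2=\|f\|^2\}.$$
The norm is *uniformly Gâteaux differentiable* if, for every $y\in U$, the quotient $(\|x+ty\|-\|x\|)/t$ converges as $t\to0$, uniformly in $x\in U$. In that case $J(x)$ consists of one functional $j(x)$, and the limit is $\langle y,j(x)\rangle$. The space satisfies *Opial's condition* [11] if $\liminf\|x_n-y\|<\liminf\|x_n-z\|$ whenever $x_n\rightharpoonup y$ and $z\ne y$.

A mapping is *nonexpansive* if it is $1$-Lipschitz. A set has the *fixed point property* if each of its nonexpansive self-mappings has a fixed point.

An operator $A\subset E\times E$, with domain $D(A)$ and range $R(A)$, is *accretive* if for all $a\in Ay$ and $a'\in Ay'$ some $f\in J(y-y')$ satisfies $\langle a-a',f\rangle\ge0$. Pairing with this $f$ gives
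$$\|y-y'\|\le\|y-y'+r(a-a')\|,\qquad r>0. \tag{1.1}$$
Thus the resolvent $J_r=(I+rA)^{-1}:R(I+rA)\to D(A)$ is single-valued and nonexpansive. Its fixed points are the zeros of $A$. We work under the range condition
$$\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA), \tag{R}$$
and write $T$ for the restriction of $J_1$ to $C$, so that $T:C\to C$. If $y=J_rv$, then $a=(v-y)/r\in Ay$ and $y=J_1(y+a)$. Hence
$$\|y-Ty\|\le\frac{\|v-y\|}{r}. \tag{1.2}$$

To obtain strong convergence to a solution of $0\in Ax$, Kamimura and Takahashi [4] combined the proximal point algorithm [14] with the anchoring of Halpern [3]:
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{r_n}x_n. \tag{$\Delta$}$$
For further results on $(\Delta)$, see Xu [18] and Aoyama and Toyoda [1]. Wang, Cho and Qin [17] allowed two kinds of error in the iteration.

The proofs known to us for this class of spaces have two stages, as does that of Shioji and Takahashi [15] for nonexpansive mappings. The first stage is the theorem of Reich [13] and Takahashi and Ueda [16] that $z=\lim_{t\to\infty}J_tu$ exists. It is proved by minimizing a convex function, extracting a convergent subsequence, and showing that all subsequential limits agree. The second stage compares $x_n$ with $J_tu$ and interchanges the limits in $n$ and $t$ to obtain $\limsup\langle u-z,j(x_n-z)\rangle\le0$. A recursive inequality then finishes the proof. In [17] the first stage is quoted as Lemma 1.1.

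In this paper we prove the main result of [17], its Theorem 2.1, in one stage and under the same hypotheses. We average the functions $\|x_n-\cdot\|^2$ with the weights $\alpha_n$ of the algorithm, minimize the upper limit of the averages, and add two inequalities. The curve $J_tu$, the comparison with it, the subsequence and the uniqueness argument all disappear, and no Banach limit is needed.

The following ideas are borrowed. Finding a fixed point among the minimizers of an asymptotic distance function, and then moving it slightly towards $u$, is the method of [13, 16]. The version with an upper limit is due to Morales [8]; see the account of Kohlenbach and Sipoş [6, Section 3]. In those works the method is applied to the implicit curve. Kohlenbach and Leuştean [5] used means to remove the Banach limits from [15], while still relying on the convergence of that curve. What appears to be new here is the weighted function (2.3) and the recursion for the quantity (2.6), which let the method act on the iterates themselves.

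We need two elementary lemmas. Both are well known (for the first, compare [7, 18]), and we prove both.

**Lemma 1.1.** *Let $\alpha_n\in[0,1]$ with $\sum\alpha_n=\infty$, let $\delta_n\ge0$ be summable, and let $\{b_n\}$ be bounded. If real numbers $a_n$, of either sign, satisfy*
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n+\delta_n,$$
*then $\limsup a_n\le\limsup b_n$.*

**Proof.** Let $c>\limsup b_n$. For all large $m$ and all $n>m$, induction gives
$$a_n-c\le(a_m-c)\prod_{k=m}^{n-1}(1-\alpha_k)+\sum_{k\ge m}\delta_k.$$
The product tends to $0$ as $n\to\infty$. Letting $m\to\infty$ afterwards gives $\limsup a_n\le c$. ∎

**Lemma 1.2.** *Let the norm of $E$ be uniformly Gâteaux differentiable, and let $h\in E$ and $M,\epsilon>0$. For all sufficiently small $s>0$,*
$$\|v-sh\|^2\le\|v\|^2-2s\langle h,j(v)\rangle+s\epsilon\qquad\text{whenever }\|v\|\le M.$$

**Proof.** Assume $h\neq0$ and put $\rho=\epsilon/(8\|h\|)$. By the definition and homogeneity,
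$$\|v-sh\|=\|v\|-s\langle h,j(v)\rangle/\|v\|+o(s)$$
uniformly for $\rho\le\|v\|\le M$. Squaring gives the claim for these $v$. For $\|v\|<\rho$, the triangle inequality bounds $\|v-sh\|^2-\|v\|^2+2s\langle h,j(v)\rangle$ by $4s\rho\|h\|+s^2\|h\|^2$, which is at most $s\epsilon$ for small $s$. ∎

## 2 Main results

As in [17], to say that an algorithm generates a sequence includes that its terms are defined, that is, $x_n+e_{n+1}\in R(I+r_nA)$ for all $n$. This is automatic when $A$ is $m$-accretive, meaning that $R(I+rA)=E$ for all $r>0$.

**Theorem 2.1** ([17, Theorem 2.1]). *Let $E$ be reflexive with a uniformly Gâteaux differentiable norm, and suppose that its nonempty weakly compact convex subsets have the fixed point property. Let $A$ be an accretive operator satisfying* (R) *with $A^{-1}(0)\ne\emptyset$, and let $P$ be a nonexpansive retraction of $E$ onto $C$. Given $u\in C$, let*
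$$x_0\in E,\qquad x_{n+1}=\alpha_nu+\beta_nJ_{r_n}(x_n+e_{n+1})+\gamma_nPf_n,\quad n\ge0,$$
*where $\{f_n\}\subset E$ is bounded, $e_n\in E$, $r_n>0$, $\alpha_n,\beta_n,\gamma_n\in(0,1)$, and*

(a) $\alpha_n+\beta_n+\gamma_n=1$;

(b) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(c) $\sum\gamma_n<\infty$ *and* $\sum\|e_n\|<\infty$;

(d) $r_n\to\infty$.

*Then $\{x_n\}$ converges strongly to a zero of $A$.*

**Proof.** *First, we show that $\{x_n\}$ is bounded and $x_n-Tx_n\to0$.* Put $y_n=J_{r_n}(x_n+e_{n+1})\in C$, and note that $x_n\in C$ for $n\ge1$. For $p\in A^{-1}(0)$, the numbers $\eta_n(p)=\|e_{n+1}\|+\gamma_n\|f_n-p\|$ are summable. Since $J_{r_n}$ and $P$ are nonexpansive and fix $p$,
$$\begin{aligned}\|x_{n+1}-p-\alpha_n(u-p)\|&=\|\beta_n(y_n-p)+\gamma_n(Pf_n-p)\|\\&\le(1-\alpha_n)\|x_n-p\|+\eta_n(p).\end{aligned} \tag{2.1}$$
By induction, $\|x_n-p\|\le\max\{\|x_0-p\|,\|u-p\|\}+\sum_{k<n}\eta_k(p)$. So $\{x_n\}$ and $\{y_n\}$ are bounded. Now $x_{n+1}-y_n\to0$ by (a)–(c), and $y_n-Ty_n\to0$ by (1.2) and (d). Therefore
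$$\|x_{n+1}-Tx_{n+1}\|\le2\|x_{n+1}-y_n\|+\|y_n-Ty_n\|\to0. \tag{2.2}$$

*Next, we choose the limit.* For $x\in C$, define $\varphi_0(x)=\|x_0-x\|^2$ and
$$\varphi_{n+1}(x)=(1-\alpha_n)\varphi_n(x)+\alpha_n\|x_{n+1}-x\|^2,\qquad\varphi(x)=\limsup_{n\to\infty}\varphi_n(x). \tag{2.3}$$
Each $\varphi_n$ is a convex combination of the functions $\|x_k-\cdot\|^2$, and $\{x_k\}$ is bounded. Hence $\varphi$ is finite, convex and Lipschitz on bounded sets, and $\varphi(x)\to\infty$ as $\|x\|\to\infty$. By reflexivity, the set $K$ of its minimizers on $C$ is nonempty, convex and weakly compact.

For $x\in C$, (2.2) gives $\|x_{n+1}-Tx\|\le\|x_{n+1}-x\|+o(1)$. Apply Lemma 1.1 with
$$a_n=\varphi_n(Tx)-\varphi_n(x),\qquad b_n=\|x_{n+1}-Tx\|^2-\|x_{n+1}-x\|^2,\qquad\delta_n=0.$$
It yields $\varphi(Tx)\le\varphi(x)$. Thus $T(K)\subset K$, and $T$ has a fixed point $z\in K$. This point is a zero of $A$.

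*Finally, we show that $x_n\to z$.* Put $v_n=x_n-z$ and $h=u-z$. By (2.1) with $p=z$,
$$\|v_{n+1}\|^2-\alpha_n\langle h,j(v_{n+1})\rangle=\langle v_{n+1}-\alpha_nh,j(v_{n+1})\rangle\le\big((1-\alpha_n)\|v_n\|+\eta_n(z)\big)\|v_{n+1}\|.$$
Doubling this and using $2\|v_n\|\|v_{n+1}\|\le\|v_n\|^2+\|v_{n+1}\|^2$, we get
$$(1+\alpha_n)\|v_{n+1}\|^2\le(1-\alpha_n)\|v_n\|^2+2\alpha_n\langle h,j(v_{n+1})\rangle+\delta_n, \tag{2.4}$$
where $\delta_n=2\eta_n(z)\|v_{n+1}\|$ is summable.

Let $\epsilon>0$. By Lemma 1.2, there is $s\in(0,1)$ such that the point $w=z+sh\in C$ satisfies, for all $n$,
$$\|x_{n+1}-w\|^2\le\|v_{n+1}\|^2-2s\langle h,j(v_{n+1})\rangle+s\epsilon. \tag{2.5}$$
Add $s$ times (2.4) to $\alpha_n$ times (2.5). The terms containing $j$ cancel, leaving
$$s\|v_{n+1}\|^2+\alpha_n\big(\|x_{n+1}-w\|^2-(1-s)\|x_{n+1}-z\|^2\big)\le(1-\alpha_n)s\|v_n\|^2+\alpha_ns\epsilon+s\delta_n.$$
By (2.3), this says precisely that
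$$a_n=s\|v_n\|^2+\varphi_n(w)-(1-s)\varphi_n(z) \tag{2.6}$$
satisfies $a_{n+1}\le(1-\alpha_n)a_n+\alpha_ns\epsilon+s\delta_n$. Lemma 1.1 gives $\limsup a_n\le s\epsilon$, and so
$$\limsup_{n\to\infty}\big(s\|v_n\|^2+\varphi_n(w)\big)\le(1-s)\varphi(z)+s\epsilon. \tag{2.7}$$

Both terms on the left are nonnegative. Dropping the first and using the minimality of $z$, we find
$$\varphi(z)\le\varphi(w)\le(1-s)\varphi(z)+s\epsilon,$$
that is, $\varphi(z)\le\epsilon$. Since $z$ does not depend on $\epsilon$, it follows that $\varphi(z)=0$. Dropping the second term in (2.7) instead now gives $\limsup\|v_n\|^2\le\epsilon$. As $\epsilon$ is arbitrary, $x_n\to z$. ∎

Hilbert spaces meet all the assumptions on $E$, the fixed point property being Browder's theorem [2]. This gives the following special case.

**Corollary 2.2.** *Let $E$ be a Hilbert space, $P$ the metric projection onto $C$, and $A$ a monotone operator satisfying* (R) *with $A^{-1}(0)\neq\emptyset$. With the data and conditions* (a)–(d) *of Theorem 2.1, $\{x_n\}$ converges strongly to a zero of $A$.*

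**Remark 2.3.** The following observations concern the setting of Theorem 2.1. None is needed for its proof.

(i) The last two parts of the proof apply to any bounded sequence in $C$ satisfying (2.2) and, for each zero $z$, (2.4) with summable $\delta_n$. Of the weights they require only $\alpha_n\in[0,1]$ and $\sum\alpha_n=\infty$. Take $x_n=J_{t_n}u$ with $t_n\to\infty$. This sequence is bounded, and (2.2) follows from (1.2). Accretivity gives $\|x_n-z\|^2\le\langle u-z,j(x_n-z)\rangle$, which is (2.4) with $\alpha_n=1$ and $\delta_n=0$. So $J_{t_n}u$ converges to a zero of $A$, and interlacing two sequences shows that the limit does not depend on $\{t_n\}$. This is the theorem of Reich, Takahashi and Ueda [17, Lemma 1.1].

(ii) Inequality (2.4) holds with any zero $p$ in place of $z$. Since $x_n\to z$ and $j$ is norm-to-weak\* continuous, Lemma 1.1 gives
$$\|z-p\|^2\le2\langle u-p,j(z-p)\rangle-\|z-p\|^2,$$
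that is, $\langle u-z,j(p-z)\rangle\le0$ for all $p\in A^{-1}(0)$. At most one zero has this property, as one sees by adding the inequalities for two such zeros. The same reasoning applies to the limit in (i). Hence $z=\lim_{t\to\infty}J_tu$, as in [17].

(iii) The fixed point property is used once, for $T$ on $K$. A recent preprint [10] announces that it holds in every reflexive space, which would make this hypothesis redundant. We do not rely on that result.

For completeness, we also prove the weak convergence theorem of [17]. The argument is the usual one, as in [4, 17], and we claim no new idea for it.

**Theorem 2.4** ([17, Theorem 2.3]). *Let $E$ be uniformly convex and satisfy Opial's condition. Let $A$, $P$ and the sequences of data be as in Theorem 2.1, with* (b) *and* (d) *replaced by*

(b′) $\limsup\alpha_n<1$;

(d′) $\liminf r_n>0$.

*Then the sequence*
$$x_0\in C,\qquad x_{n+1}=\alpha_nx_n+\beta_nJ_{r_n}(x_n+e_{n+1})+\gamma_nPf_n,\quad n\ge0,$$
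*converges weakly to a zero of $A$.*

**Proof.** Put $q_n=x_n+e_{n+1}$ and $y_n=J_{r_n}q_n$. For a zero $p$,
$$\|x_{n+1}-p\|\le\alpha_n\|x_n-p\|+(1-\alpha_n)\|y_n-p\|+\gamma_n\|f_n-p\|\le\|x_n-p\|+\eta_n(p).$$
Thus $\|x_n-p\|+\sum_{k\ge n}\eta_k(p)$ is nonincreasing, and $d(p)=\lim\|x_n-p\|$ exists. The first inequality and (b′) give $\liminf\|y_n-p\|\ge d(p)$. By (1.1) with $r=r_n/2$,
$$\|y_n-p\|\le\big\|\tfrac12(q_n+y_n)-p\big\|\le\|q_n-p\|\to d(p).$$
So all three norms tend to $d(p)$, and uniform convexity gives $q_n-y_n\to0$. By (1.2) and (d′), $x_n-Tx_n\to0$.

If $x_{n_i}\rightharpoonup v$, then $v\in C$ and $\liminf\|x_{n_i}-Tv\|\le\liminf\|x_{n_i}-v\|$. Opial's condition forces $Tv=v$. For two distinct weak subsequential limits $v$ and $v'$, it would also give $d(v)<d(v')<d(v)$. Since $\{x_n\}$ is bounded and $E$ is reflexive, the sequence converges weakly to a zero of $A$. ∎

## 3 Applications

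Let $H$ be a real Hilbert space and $g:H\to(-\infty,+\infty]$ a proper lower semicontinuous convex function. The zeros of the subdifferential $\partial g$ are the minimizers of $g$. We assume that a minimizer exists. This is how the hypothesis printed as $\partial h(0)\ne\emptyset$ in [17, Section 3] must be read, as the function $h(x)=x$ on $\mathbb R$ shows.

**Theorem 3.1.** *Suppose that $g$ has a minimizer. Let $x_0,u,e_n\in H$, let $\{f_n\}\subset H$ be bounded, and let $r_n>0$ and $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy* (a) *and* (c). *At step $n$, put*
$$y_n=\operatorname*{arg\,min}_{x\in H}\Big\{g(x)+\frac1{2r_n}\|x-x_n-e_{n+1}\|^2\Big\}.$$

(i) *Under* (b) *and* (d), *the iteration $x_{n+1}=\alpha_nu+\beta_ny_n+\gamma_nf_n$ converges strongly to a minimizer of $g$.*

(ii) *Under* (b′) *and* (d′), *the iteration $x_{n+1}=\alpha_nx_n+\beta_ny_n+\gamma_nf_n$ converges weakly to a minimizer of $g$.*

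**Proof.** The operator $A=\partial g$ is $m$-accretive, and $y_n=J_{r_n}(x_n+e_{n+1})$; see [9, 12]. Hilbert spaces are uniformly convex and satisfy Opial's condition [11]. Apply Corollary 2.2 and Theorem 2.4 with $C=H$ and $P=I$. ∎
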